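# Depth Selects the Rank: Exact Capacity and Learning Curves of Rank-sparse Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Factoring each weight matrix of a ReLU network into $L$ linear layers turns the squared weight norm into a Schatten $2/L$ quasi-norm. Existing bounds show that the resulting low rank can help generalization. They do not say which rank is learned, or whether more depth is better. We answer both questions for networks of unrestricted width.

First, we prove a distribution-free bound for deep networks in which the width is replaced by a volume computed from the singular values. Second, we show that the minimum-norm network with one ReLU layer interpolating $N$ noisy Gaussian samples has rank exactly equal to an explicit integer within one of $3\ln N/L$, whatever the regression function. Third, for $\alpha$-smooth targets depending on $r$ directions, we determine the worst-case risk of this architecture under optimal norm regularization at every depth, up to logarithms. The minimax exponent is attained precisely in an explicit window around $L=3\ln N/(2\alpha+r)$. Outside this window, every choice of regularization loses a power of $N$.

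## 1 Introduction

Norm-based bounds aim to explain how networks with more parameters than samples can predict well. A standard example is the sample complexity

$$\prod_\ell\|A_\ell\|_{\rm Fr}^2 \tag{1.1}$$

of Golowich, Rakhlin and Shamir [5], where the $A_\ell$ are the weight matrices and factors of depth are omitted. It does not involve the width, but it is quadratic in the scale of the network even at rank one.

Ledent, Alves and Lei [1] showed how to profit from low rank. Write $s_j(A)$ for the singular values and $\|A\|_p^p=\sum_js_j(A)^p$. Call $\|A\|_p^p/\|A\|^p$ the *soft rank* of $A$. For width $W$, soft ranks $r_\ell$ and product of spectral norms $\Gamma$, their sample complexity is

$$\sum_\ell \Gamma^{\frac{2p}{p+2}}\,r_\ell^{\frac2{p+2}}\,W^{1+\frac p{p+2}}. \tag{1.2}$$

Small values of $p$ arise from depth through the following identity. Accordingly, the fully connected experiments in [1] place several linear layers before each ReLU layer.

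**Theorem 1.1** (Dai, Karzand and Srebro [2]). *The minimum of $\sum_{j=1}^L\|B_j\|_{\rm Fr}^2$ over factorizations $A=B_L\cdots B_1$ equals $L\|A\|_{2/L}^{2/L}$.*

At fixed width, (1.2) tends to a low-rank parameter count as $L\to\infty$. At unrestricted width it gives no information, and a rank-one network can fit any dataset. Depth therefore has two opposite effects. It makes unnecessary directions expensive. It also makes necessary directions expensive, and the budget needed to pay for them can instead be spent on memorizing noise at a lower rank. We compute this tradeoff exactly.

- **Capacity.** We prove a width-free bound for deep networks in terms of $\max_k(s_1\cdots s_k)^{2/(k+3)}$ (Theorem 3.1).
- **Rank.** Minimum-norm interpolation of noisy labels selects a rank close to $3\ln N/L$, regardless of the target (Theorem 3.2).
- **Risk.** We give matching upper and lower bounds for the trained network at every depth (Theorem 3.3). The lower bound covers all regularization strengths at once.
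- **Optimal depth.** The optimal depths are those at which the selected rank equals the rank of the target. They remain optimal with several ReLU layers (Theorem 3.4), and the same rule governs noiseless interpolation (Theorem 3.5).

## 2 Related Works

**Width-free bounds** for deep networks include [5], the low-rank bound of Jacot, Choi and Wen [6], and the stable-rank bound of Shamir [7]. All are at least quadratic in the scale of the network. For one hidden layer in dimension $k$, Siegel and Xu [8] found the sharp entropy exponent $2k/(k+3)$, which goes back to Matoušek's work on zonoids [9]. That result is isotropic. A Schatten ball contains matrices whose singular values have very different orders, and Lemma B.2 is designed to handle them.

**The rank bias of depth** was studied by Jacot [3]. He showed that very deep networks underestimate the rank, and argued that intermediate depths should recover it. Parkinson, Ongie and Willett [4] studied the architecture with one ReLU layer used below. They bounded the effective rank of its interpolants and observed better generalization in experiments. Neither work determines the rank at intermediate depths, or the risk.

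**Nonparametric rates** for norm-controlled networks are minimax optimal on several classes without index structure [11, 12, 13]. For index models, Bach [10] obtained exponents that are independent of the ambient dimension but slower than minimax. Theorem 3.3 shows that such a gap is real for least squares. Ardeshir, Hsu and Sanford [14] proved a related negative result for parities.

**Proof techniques.** We follow [1] in splitting a layer into a parametric part and a small remainder, and [18] in composing covers. The remainder is treated by Maurey sampling. Counting cells through the image of a gradient map adapts Dudley's argument for convex bodies [17]. Lemma C.1 is a known Sobolev embedding [15, 16], reproved here. Bounding least squares from below through localized noise correlations follows Chatterjee [19].

## 3 Main Results

We consider networks with $H$ ReLU layers $\sigma$, each preceded by $L$ linear layers:

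$$f_\theta(x)=a^\top\sigma\big(A_H\cdots\sigma(A_1x+b_1)\cdots+b_H\big)+c,\qquad A_\ell=B_{\ell,L}\cdots B_{\ell,1},\qquad x\in\mathbb R^d .$$

All widths are finite but unrestricted. The weight norm is $\|\theta\|^2=|a|^2+\sum_{\ell,j}\|B_{\ell,j}\|_{\rm Fr}^2$. As in [4], biases are free. Set $p=2/L$ and $D=HL+1$, and define the *cost* and the rescaled layers by

$$\Phi(\theta)=|a|\prod_\ell\|A_\ell\|_p,\qquad \tilde A_\ell=\Big(|a|\prod_{j\ne\ell}\|A_j\|\Big)A_\ell .$$

By Theorem 1.1 and the AM–GM inequality, $\|\theta\|^2\ge D\,\Phi^{2/D}$. Equality can always be reached by refactoring and rescaling the layers. Controlling the weight norm is thus the same as controlling the cost. Let $\mathcal F(\Phi)$ be the set of functions computed at cost at most $\Phi$.

A network is *efficient* if it is Pareto optimal for training squared error and weight norm. This includes minimum-norm interpolants and the global minimizers for every weight decay coefficient. Minimizers exist, because Carathéodory's theorem bounds the useful widths in terms of the sample size, after which the biases may be confined to a compact set.

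Throughout, $N$ is large and $\Lambda=\ln N$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. Constants depend only on the quantities declared fixed, and never on $N$, $L$ or the widths. "W.h.p." means with probability tending to one. The map $T_c$ clips to $[-c,c]$, and $T=T_1$.

### 3.1 A Width-free Bound

Define the *volume complexity*

$$\mathsf v(A)=\max_{k\ge0}\big(s_1(A)\cdots s_k(A)\big)^{\frac2{k+3}} .$$

**Theorem 3.1.** *Fix $H$ and $K\ge1$. Let $|x|\le1$ almost surely, and let the loss be $1$-Lipschitz with values in $[0,1]$. With probability at least $1-\delta$, the generalization gap of every network with $|f(0)|\le N$ satisfies*

$$\mathrm{GAP}\le C\Lambda^{3/2}\sqrt{\frac{d+\max_\ell\mathsf v(\tilde A_\ell)+\ln(1/\delta)}{N}}+2\sum_\ell s_{K+1}(\tilde A_\ell).$$

At rank $K$ the sample complexity is at most of order $d+\Gamma^{2K/(K+3)}$. It is thus both width-free and subquadratic in $\Gamma$. For matrices of rank at most $K$, AM–GM gives $\mathsf v(A)\le\mathsf V(\|A\|_p)$, where

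$$\mathsf V(\Gamma)=\max\Big\{1,\ \max_{1\le k\le K}\big(\Gamma k^{-L/2}\big)^{\frac{2k}{k+3}}\Big\}. \tag{3.1}$$

When $H=1$ and $d$ is fixed we take $K=d$. Lemma C.3 then shows that (3.1) is the exact capacity of the weight-norm ball, up to logarithms.

### 3.2 The Rank of the Trained Network

From now on $y_i=f^*(x_i)+\xi_i$, with $|f^*|\le1$ and independent noise $\xi_i\sim N(0,1)$. Unless stated otherwise, $x_i\sim N(0,I_d)$. Put

$$\mathsf M_k(n)=k^{L/2}n^{\frac{k+3}{2k}},\qquad t_0=\infty,\qquad t_k=\frac{3}{k(k+1)\ln(1+1/k)}\in\Big(\frac3{k+1},\frac3k\Big).$$

We will see that $\mathsf M_k(n)$ is the cost of memorizing $n$ labels at rank $k$. Comparing consecutive terms shows that $k$ minimizes it if and only if $t_k\le L/\ln n\le t_{k-1}$.

**Theorem 3.2.** *Fix $H$, $d$ and $k\le d$, and let $L/\ln N\to t\in(t_k,t_{k-1})$. For any $f^*$, w.h.p. every minimum-norm interpolant has the following properties.*

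1. *Its cost is $\mathsf M_k(N)$, up to logarithmic factors.*
2. *One matrix $A_\ell$ has soft rank $k+o(1)$, and all the others have soft rank $1+o(1)$.*
3. *If $H=1$, then $A_1$ has rank exactly $k$.*

In particular $|k-3/t|<1$. The conclusion holds even for pure noise, so the low rank of an interpolant is not evidence of structure in the data.

### 3.3 Learning Curves

Let $0<\alpha\le(r+3)/2$. Let $\mathcal T$ be the class of targets $f^*(x)=g(Px)$, where $P\in\mathbb R^{r\times d}$ has orthonormal rows and $g$ lies in the unit ball of the Hölder space $C^\alpha(\mathbb R^r)$. The *risk* of $f$ is $\|Tf-f^*\|^2$, in the $L^2$ norm of the input distribution. For Gaussian inputs, no estimator beats the rate $N^{-2\alpha/(2\alpha+r)}$, even if $P$ is known [20].

**Theorem 3.3.** *Fix $H=1$, $\alpha$ and $r\le d$. For any depth $L=L_N\ge1$, define*

$$\epsilon_*^2=\min\Big\{1,\ \max_{1\le k\le d}\Big[(r/k)^{kL}N^{-(k+3)}\Big]^{\frac{2\alpha}{2\alpha(k+3)+k(r+3)}}\Big\}.$$

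*(a) There is a budget $R$ such that, for every $f^*\in\mathcal T$, w.h.p. every least-squares solution subject to $\|\theta\|^2\le R$ has risk $\lesssim\epsilon_*^2$.*

*(b) There is $f^*\in\mathcal T$, depending on $N$ and $L$, for which w.h.p. every efficient network has risk $\gtrsim\epsilon_*^2$.*

If $L/\ln N\to t<\infty$, the worst-case risk is therefore $N^{-\beta(t)+o(1)}$, with

$$\beta(t)=\max\Big\{0,\ \min_{k\le d}\frac{2\alpha\,[k+3+tk\ln(k/r)]}{2\alpha(k+3)+k(r+3)}\Big\}.$$

For $r<d$, this is the minimax exponent if and only if $t_r\le\frac{2\alpha+r}{r}\,t\le t_{r-1}$. To interpret the condition, note that an optimal estimator has $n_*=N^{r/(2\alpha+r)}$ degrees of freedom. A depth is optimal exactly when the rank it selects for $n_*$ labels is $r$.

For example, take Lipschitz targets with $r=2$ and $d=20$:

| Depth | Exponent $\beta$ |
|---|---|
| any constant | $23/73\approx0.32$ |
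| from $0.62\ln N$ to $1.08\ln N$ | $1/2$ (minimax) |
| above $5.8\ln N$ | $0$ |

The positive result extends to deep nonlinear networks, general inputs and growing dimension.

**Theorem 3.4.** *Fix $H,r,\alpha$. Let $d$ and the input distribution be arbitrary, with $\mathbb P(|x|>\Lambda)\le N^{-2}$. If $t_r\le L/\ln n_*\le t_{r-1}$, then for a suitable budget and every $f^*\in\mathcal T$, constrained least squares has risk $\lesssim N^{-2\alpha/(2\alpha+r)}+d/N$ w.h.p.*

Without noise, the optimal accuracy is $N^{-\alpha/r}$. It is reached in the limit of vanishing weight decay, at depths that do not depend on $\alpha$.

**Theorem 3.5.** *Fix $H=1$, $\alpha$ and $r<d$. Let $y_i=f^*(x_i)$ and $L/\ln N\to t<\infty$. W.h.p. the following hold for every minimum-norm interpolant $\hat f$.*

*(a) If $t\in(t_r,t_{r-1})$ and $f^*\in\mathcal T$, then $|\hat f-f^*|\lesssim N^{-\alpha/r}$ outside a set of probability $o(1)$.*

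*(b) If $t\notin[t_r,t_{r-1}]$, then for some $f^*\in\mathcal T$ and constants $\gamma,c_0>0$, we have $|\hat f-f^*|\ge N^{-\alpha/r+\gamma}$ on a set of probability at least $c_0$.*

With noise, it matters that the norm is constrained rather than added to the loss. At large depth, the additive penalty skips the useful part of the Pareto frontier.

**Proposition 3.6.** *In the setting of Theorem 3.3, let $L\ge c\ln N$. For some $f^*\in\mathcal T$, w.h.p. every global minimizer of $\frac1N\sum_i(y_i-f_\theta(x_i))^2+\lambda\|\theta\|^2$, for every $\lambda>0$, has risk at least $\Lambda^{-C}$.*

### 3.4 Proof Sketches

For Theorem 3.1, we cut the input space of a layer into $O(n)$ cells, where $n=\mathsf v(\tilde A_\ell)$. On each cell, the neurons that change sign have total squared preactivation $O(n)$. The other neurons sum to an affine map. Sampling $n$ neurons estimates the remainder with variance $O(1)$. So $O(n)$ parameters describe the layer, whatever its width.

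For Theorem 3.2, interpolation forces $\mathsf v\gtrsim N$ in some layer. The cheapest spectrum with this volume is flat of rank $k$, and an explicit interpolant attains its cost.

For Theorem 3.3(b), we construct a target of small amplitude that is expensive to approximate. An efficient network that pays this price also fits a definite amount of noise. A second-difference argument shows that it cannot do so while remaining small on new inputs.

## 4 Conclusion and Future Directions

At unrestricted width, norm regularization prefers a rank determined by the depth and by the amount of information being fitted. It is statistically optimal when that rank agrees with the target.

These results have limits. They concern global optima rather than gradient descent. The constants grow quickly with $K$, and with $d$ where $d$ is fixed. The risk lower bounds assume Gaussian inputs and one ReLU layer. We prove that the volume complexity is sharp for flat spectra, which suffices for Schatten balls, but not for every spectrum. It remains open whether a similar law holds for the bottleneck rank of [3], where every layer is nonlinear.

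## A Table of Notation

| Notation | Meaning |
|---|---|
| $\langle\cdot,\cdot\rangle_N$, $\Vert\cdot\Vert_N$ | empirical inner product and norm, averaged over the sample |
| $\mathcal N(u)$ | covering number at radius $u$ in $\Vert\cdot\Vert_N$ |
| $\mu$, $\varphi$ | standard Gaussian measure and density |
| $\mathsf M$ | $\min_{k\le d}\mathsf M_k(N)$ |
| $\Gamma(\epsilon)$ | $r^{L/2}\epsilon^{-(r+3)/(2\alpha)}$ |
| $\varrho(\Phi)$ | the solution of $N\varrho^2=\mathsf V(\Phi/\varrho)$, with $K=d$ |
| $\mathrm{Gain}(f)$ | $\Vert y\Vert_N^2-\Vert y-f\Vert_N^2$ |
| $\Delta_uf(x)$ | $f(x+u)-2f(x)+f(x-u)$ |

The following facts follow directly from the definitions, for $n,w\ge1$:

$$\mathsf v(A)\le n\iff\prod_j\max(1,s_j^2/n)^{1/3}\le n,\qquad \mathsf v(wA)\le w^2\,\mathsf v(A), \tag{A.1}$$

$$\mathsf V(\Gamma)\le n\iff\Gamma\le\min_{k\le K}\mathsf M_k(n),\qquad \mathsf V(w\Gamma)\le w^{\frac{2K}{K+3}}\,\mathsf V(\Gamma), \tag{A.2}$$

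$$N^{-1/2}\le\varrho(\Phi)\le\varrho(w\Phi)\le\sqrt w\,\varrho(\Phi),\qquad\varrho(\mathsf M)=1. \tag{A.3}$$

Solving separately for each $k$ shows that $\epsilon_*$ is the solution of $N\epsilon^2=\mathsf V(\Gamma(\epsilon))$, capped at $1$.

For Gaussian inputs, the following hold w.h.p.:

- **(R1)** $|x_i|,|y_i|\le\Lambda$ for all $i$.
- **(R2)** Every set $S$ defined by one quadratic inequality contains at most $C(N\mu(S)+\Lambda)$ inputs. This is Fact F.3.
- **(R3)** $\frac1N\sum_i1/\varphi(x_i)\lesssim1$. This follows from (R1) and Markov's inequality, since $\mathbb E[1_{|x|\le\Lambda}/\varphi(x)]\le C\Lambda^d$.

## B Covering Numbers

**Proposition B.1.** *Fix $H,K$. Let $|x_i|\le1$, $\epsilon>0$ and $n\ge1$. Consider the networks with $\operatorname{rank}A_\ell\le K$ and $\mathsf v(\tilde A_\ell/\epsilon)\le n$ for all $\ell$. The functions $f-f(0)$ satisfy*

$$\ln\mathcal N(\epsilon)\le C(d+n)\ln(2Nn).$$

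The proof rests on a geometric lemma. An affine function *crosses* a set if it has a zero there.

**Lemma B.2.** *Let $l_m(z)=v_m\cdot z+b_m$ be finitely many affine functions on $\mathbb R^K$. Suppose that $\sum_mv_{mj}^2\le\lambda_j$, where $\lambda_1\ge\dots\ge\lambda_K\ge1$. Then $[-1,1]^K$ is a union of at most $C\prod_j\lambda_j^{1/3}$ convex polytopes $Q$, each defined by at most $C$ linear inequalities, such that*

$$\sum_{m:\ l_m\text{ crosses }Q}l_m(z)^2\le4K^2\qquad\text{for all }z\in Q.$$

*Proof.* Put $\lambda_{K+1}=1$. Say that a polytope has *stage $i$* if there are affine coordinates in which it lies in $[-1,1]^K$ and the functions crossing it satisfy $\sum_mv_{mj}^2\le\min(\lambda_i,\lambda_j)$ for all $j$.

The cube has stage $1$. A polytope of stage $K+1$ satisfies the conclusion, because each crossing function has $l_m(z)^2\le4K|v_m|^2$. We will split a polytope $Q$ of stage $i$ into at most $C(\lambda_i/\lambda_{i+1})^{i/3}$ polytopes of stage $i+1$. Multiplying these counts over $i$ proves the lemma.

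Keep only the nonconstant functions that cross $Q$. Write $z=(z',z'')$ and $v_m=(v_m',v_m'')$, with $z',v_m'\in\mathbb R^i$. Define

$$J=\big\lceil(\lambda_i/\lambda_{i+1})^{1/3}\big\rceil,\qquad\rho_m=2\sqrt K\,\big(|v_m'|/J+|v_m''|\big).$$

We have $\sum|v_m'|^2\le K\lambda_i$ and $\sum|v_m''|^2\le K\lambda_{i+1}\le8K\lambda_i/J^3$. Hence $\sum\rho_m^2\le C\lambda_i/J^2$. By Cauchy–Schwarz, the convex function

$$F(z')=\frac J{\lambda_i}\sum_m\rho_m\sqrt{\rho_m^2+(v_m'\cdot z'+b_m)^2}$$

satisfies $|\nabla F|\le\frac J{\lambda_i}\sum_m\rho_m|v_m'|\le C$.

Divide $[-1,1]^i$ into $J^i$ equal cubes $q$. Set $S_q=\frac J{\lambda_i}\sum v_m'v_m'^\top$, summing over the functions that cross $q\times[-1,1]^{K-i}$. Each of these satisfies $|v_m'\cdot z'+b_m|\le\rho_m$ throughout $q$. Therefore $\nabla^2F\succeq2^{-3/2}S_q$ on $q$.

The map $z'\mapsto z'+\nabla F(z')$ is injective and sends $[-1,1]^i$ into a ball of radius $C$. Integrating its Jacobian determinant gives

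$$\sum_q\det(I+S_q)\le CJ^i. \tag{B.1}$$

On $q$, use the coordinates $w=J(I+S_q)^{1/2}z'$. The image of $q$ lies in an ellipsoid of volume $C\det(I+S_q)^{1/2}$ whose semi-axes are at least $1$. It therefore meets at most $C\det(I+S_q)^{1/2}$ lattice cubes of side $2$. Split $Q\cap\{z'\in q\}$ along these cubes and recenter each piece. By (B.1), there are at most $CJ^i$ pieces in total. Each needs at most $4i$ new inequalities.

In the new coordinates, $v_m'$ becomes $\hat v_m=J^{-1}(I+S_q)^{-1/2}v_m'$. The functions crossing a piece thus satisfy

$$\sum\hat v_m\hat v_m^\top\preceq\frac{\lambda_i}{J^3}(I+S_q)^{-1/2}S_q(I+S_q)^{-1/2}\preceq\lambda_{i+1}I .$$

The coordinates $z''$ are unchanged, so every piece has stage $i+1$. ∎

*Proof of Proposition B.1.* **Normalization.** The ratio $|a|\prod_\ell\|A_\ell\|/\epsilon$ is at most $n^2$, since $\mathsf v\ge s_1^{1/2}$. If it is at most $1$, the zero function approximates $f-f(0)$. Otherwise it lies in one of $O(\ln 2n)$ dyadic ranges, which we cover separately. By (A.1), constant factors in $\epsilon$ and $n$ are harmless. Using homogeneity, we may therefore assume

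$$\|A_\ell\|=1,\qquad |a|\le1,\qquad\mathsf v(A_\ell/\epsilon)\le n,\qquad n^{-2}\le\epsilon\le1,$$

and it suffices to find a cover of radius $C\epsilon$.

After absorbing constants into the biases, each layer has the centered form $h\mapsto\sigma(A_\ell h+b_\ell)-\sigma(b_\ell)$. Take singular value decompositions $A_\ell=U_\ell S_\ell V_\ell^\top$. Then $f-f(0)$ is the map $x\mapsto V_1^\top x$ followed by the $H$ maps

$$g(z)=V_{\ell+1}^\top\big[\sigma(U_\ell S_\ell z+b_\ell)-\sigma(b_\ell)\big]=\sum_mc_m\big[\sigma(l_m(z))-\sigma(l_m(0))\big].$$

Here $V_{H+1}=a$, and we pad with zeros to work in $\mathbb R^K$. Each $g$ is $1$-Lipschitz and fixes $0$. Writing $l_m(z)=v_m\cdot z+b_m$, we have $\sum_m|c_m|^2\le K$ and $\sum_mv_{mj}^2=s_j^2\le1$.

**One layer.** Fix points $z_1,\dots,z_N$ in the unit ball. Apply Lemma B.2 to the functions $l_m/(\epsilon\sqrt n)$, with $\lambda_j=\max(1,s_j^2/(n\epsilon^2))$. By (A.1) this gives at most $Cn$ cells. Assign each $z_i$ to the first cell containing it.

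Sample $\lceil n\rceil$ neurons independently, with probabilities $\pi_m\propto|c_m|^2+|v_m|^2$. Let $\hat g$ be the average of the sampled terms, each divided by $\pi_m$. On the unit ball, each such term equals $c[\sigma(v\cdot z+b)-\sigma(b)]$ for some $|c|\le K$ and $|v|,|b|\le1$. Discretizing these parameters, the possible functions $\hat g$ have an $\epsilon$-cover of log-size $Cn\ln(2/\epsilon)$.

Let $R(z)$ be the contribution to $g(z)-\hat g(z)$ of the terms $c_m\sigma(l_m(z))$ for which $l_m$ crosses the cell of $z$. It has mean zero, and

$$\mathbb E|R(z)|^2\le\frac1n\sum_{\text{crossing}}\frac{|c_m|^2}{\pi_m}\,l_m(z)^2\le\frac{2K}n\cdot4K^2n\epsilon^2 .$$

Fix a draw with $\|R\|_N\le C\epsilon$. The function $g-\hat g-R$ is affine on each cell and has empirical norm at most $C$. It lies in a linear space of dimension at most $Cn$, determined by the partition of the sample into cells. By Fact F.3, there are at most $(2N)^{Cn}$ such partitions. Covering a ball in each of these spaces gives a $C\epsilon$-cover of the maps $g$, of log-size $Cn\ln(2N/\epsilon)$.

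**Composition.** Cover $V_1$ in operator norm, at log-cost $dK\ln(3/\epsilon)$. Apply the one-layer cover successively to the approximate outputs of the preceding layer, projected onto the unit ball. The log-sizes add. The errors also add, because the true maps are $1$-Lipschitz. ∎

**Truncation.** Replace each $A_\ell$, in centered form, by its best rank-$K$ approximation. This preserves $f(0)$ and the spectral norms, and does not increase $\mathsf v$. Telescoping over the layers, it changes $f(x)$ by at most

$$|x|\sum_\ell s_{K+1}(\tilde A_\ell)\le|x|\,H\Phi\,(K+1)^{-L/2}. \tag{B.2}$$

*Proof of Theorem 3.1.* By (B.2), it suffices to treat rank at most $K$. The bound is trivial if $\max_\ell\mathsf v(\tilde A_\ell)>N$. For dyadic $n\le2N$, consider the networks with $\max_\ell\mathsf v(\tilde A_\ell)\le n$. By Proposition B.1 and (A.1), their loss class has $\ln\mathcal N(u)\le C\Lambda(d+n/u^2)$ for $1/N\le u\le1$. Apply Facts F.1 and F.5, and take a union bound over $n$. ∎

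**Corollary B.3.** *Suppose either that $H=1$ and $K=d$ is fixed, or that $L\ge c\Lambda$ and $K$ is a large enough constant. Let $\Phi\le N^3$ and $u\ge N^{-2}$. On any $2N$ or fewer points of norm at most $\Lambda$, the functions $f\in\mathcal F(\Phi)$ with $|f(0)|\le N^5$ satisfy*

$$\ln\mathcal N(u)\lesssim d+\mathsf V(\Phi/u).$$

*Proof.* Truncation is unnecessary in the first case, and costs at most $u/4$ in the second, by (B.2). Since $\|\tilde A_\ell\|_p\le\Phi$, Proposition B.1 applies to the inputs $x_i/\Lambda$ at radius $u/4$, with $n=\mathsf V(4\Lambda\Phi/u)$. Discretize $f(0)$ and use (A.2). ∎

Every $f\in\mathcal F(\Phi)$ is $\Phi$-Lipschitz. The restriction on $f(0)$ is therefore harmless whenever $f$ is clipped or lies within $O(N)$ of the labels.

## C Explicit Networks

Let $P\in\mathbb R^{k\times d}$ have orthonormal rows. A *ridge sum of mass $\nu$ in $Px$* is a finite sum

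$$c+\sum_m\gamma_m\sigma(\omega_m\cdot Px+b_m),\qquad|\omega_m|=1,\qquad\sum_m|\gamma_m|\le\nu .$$

Splitting each $\gamma_m$ evenly between the two layers gives $|a|,\|A\|_{\rm Fr}\le\sqrt\nu$ and $\operatorname{rank}A\le k$. Its cost is therefore at most $k^{L/2}\nu$. If $H>1$, we carry the output through single neurons with unit weight and large bias. This preserves both the cost and the values on the sample.

**Lemma C.1.** *Let $g\in C_c^\infty(\mathbb R^k)$ and $h\le1$. Suppose that $\|\partial^jg\|_{L^2(\mathbb R^k)}\le\vartheta h^{-|j|}$ for $|j|\le k+3$. On any finite set of points with $|x_i|\le\Lambda$, the function $g(Px)$ agrees with a ridge sum of mass $\lesssim\vartheta h^{-(k+3)/2}$. For $k=1$, mass $3\|g''\|_{L^1}$ also suffices.*

*Proof.* Fourier inversion in polar coordinates gives $g(z)=\int_{S^{k-1}}g_\omega(\omega\cdot z)\,d\omega$, where

$$g_\omega(w)=\tfrac12(2\pi)^{-k}\int_{\mathbb R}\hat g(\tau\omega)|\tau|^{k-1}e^{i\tau w}\,d\tau .$$

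By Plancherel, $\int\|g_\omega''\|_{L^2}^2\,d\omega=C\int|\hat g(\zeta)|^2|\zeta|^{k+3}d\zeta$. For $|w|\le\Lambda$, Taylor's formula reads

$$g_\omega(w)=g_\omega(0)+g_\omega'(0)w+\int_0^\Lambda\big[g_\omega''(b)\sigma(w-b)+g_\omega''(-b)\sigma(-w-b)\big]db .$$

So on $|z|\le\Lambda$, the function $g$ is a constant plus a mixture of neurons, of mass at most

$$2|\nabla g(0)|+\int\|g_\omega''\|_{L^1[-\Lambda,\Lambda]}\,d\omega .$$

By Cauchy–Schwarz, this is at most $C\sqrt\Lambda$ times the $L^2$ Sobolev norm of order $(k+3)/2$. Interpolating between orders $0$ and $k+3$ bounds that norm by $C\vartheta h^{-(k+3)/2}$. Carathéodory's theorem makes the mixture finite on the sample. For $k=1$, apply Taylor's formula to $g$ itself. ∎

**Lemma C.2** (approximation). *Let $f^*(x)=g(Px)$ belong to $\mathcal T$, and let $N^{-C}\le\epsilon\le1$. Given points $|x_i|\le\Lambda$, some ridge sum in $Px$ of mass $\lesssim\epsilon^{1-(r+3)/(2\alpha)}$ is within $C\epsilon$ of $f^*$ at every $x_i$. Its cost is $\lesssim\epsilon\,\Gamma(\epsilon)$.*

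*Proof.* Cut $g$ off smoothly outside the ball of radius $\Lambda$. Let $g_h$ be its mollification at scale $h$, by a compactly supported kernel whose moments of orders $1,\dots,\lceil\alpha\rceil$ vanish. Taylor's formula gives

$$|g_h-g|\le Ch^\alpha,\qquad|\partial^j(g_h-g_{2h})|\le Ch^{\alpha-|j|}.$$

Apply Lemma C.1 to $g_1$ and to the $O(\Lambda)$ dyadic differences down to $h\asymp\epsilon^{1/\alpha}$. Then add the resulting ridge sums. ∎

**Lemma C.3** (interpolation). *Fix $P$. W.h.p., every label vector in $[-1,1]^N$ is interpolated by a ridge sum in $Px$ of mass $\lesssim N^{(k+3)/(2k)}$, and hence at cost $\lesssim\mathsf M_k(N)$.*

*Proof.* Put $z_i=Px_i$ and $h^k=1/(N\Lambda)$. W.h.p. all distances $|z_i-z_j|$ exceed $N^{-3}$. Let $\chi$ be smooth and supported in the unit ball, with $\chi(0)=1$. Define

$$g_i(z)=\chi\Big(\frac{z-z_i}h\Big)\prod_{j\ne i:\ |z_j-z_i|\le h}\frac{(z-z_j)\cdot(z_i-z_j)}{|z_i-z_j|^2}.$$

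Then $g_i(z_j)=\delta_{ij}$. By the product rule, derivatives of $g_i$ of order $m\le k+3$ are at most $Ch^{-m}D_i$, where

$$D_i=\prod_{j\ne i:\ |z_j-z_i|\le h}\frac{Ch}{\max(|z_i-z_j|,N^{-3})}.$$

Let $q=\min(k,2)$. Conditioning on $z_i$ and using the bounded density,

$$\mathbb ED_i^q\le\Big(1+C\int_{|z|\le h}\frac{h^q\,dz}{\max(|z|,N^{-3})^q}\Big)^N\le(1+Ch^k\Lambda)^N\le C .$$

Hence $\sum_iD_i^q\le N\Lambda$ w.h.p. Let $g=\sum_iy_ig_i$.

For $k\ge2$, the supports overlap at most $C\Lambda$ times, by (R2). So Lemma C.1 applies with $\vartheta^2\lesssim h^k\sum_iD_i^2\lesssim1$. For $k=1$, we use $\|g''\|_{L^1}\le Ch^{-1}\sum_iD_i\lesssim N^2$. ∎

**Lemma C.4** (fitting noise). *W.h.p., for every $\Phi\le\mathsf M$ with $N\varrho(\Phi)^2\ge\Lambda$, some $f\in\mathcal F(\Phi)$ has $\mathrm{Gain}(f)\gtrsim\varrho(\Phi)^2$.*

*Proof.* Fix $k\le d$ and a dyadic $n\in[\Lambda/2,N]$. Divide $[0,1]^k$, in the first $k$ coordinates, into cubes of side $h=1/\lceil n^{1/k}\rceil$. In cube $j$, place a rescaled smooth bump $0\le\psi_j\le1$ that equals $1$ on the middle half.

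The number of inputs falling in each middle half has mean at least $cN/n$. By the Paley–Zygmund inequality, it exceeds half its mean with probability bounded below. These events are negatively correlated. So, with probability $1-O(1/n)$, they hold for a constant fraction of the cubes.

Given the inputs, the corresponding variables $\langle y,\psi_j\rangle_N$ are independent Gaussians of standard deviation at least $c/\sqrt{nN}$. Thus $\sum_j|\langle y,\psi_j\rangle_N|\ge\vartheta:=c\sqrt{n/N}$ with probability $1-O(1/n)$. The failure probabilities sum to $o(1)$ over $k$ and $n$.

The function $\vartheta\sum_j\operatorname{sign}(\langle y,\psi_j\rangle_N)\psi_j$ has gain at least $\vartheta^2$. By Lemma C.1, its sample values are realized at cost $\lesssim\sqrt{n/N}\,\mathsf M_k(n)$.

Now let $\Phi$ be given. By definition of $\varrho=\varrho(\Phi)$, we have $\Phi=\varrho\,\mathsf M_k(N\varrho^2)$ for some $k$. Take the dyadic $n$ just below $N\varrho^2$. Scale the network down by a logarithmic factor so that its cost is at most $\Phi$. The gain is concave and vanishes at $0$, so it loses at most the same factor. ∎

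## D Proof of Theorem 3.2

**An upper bound on the cost.** By Lemma C.3 and (R1), a minimum-norm interpolant has $\Phi\lesssim\mathsf M_k(N)\le\mathsf M_1(N)=N^2$.

**Interpolation requires volume.** Consider the networks with $\Phi\le N^3$ and $\max_\ell\mathsf v(\tilde A_\ell)\le N\Lambda^{-C}$, for large $C$. Apply (B.2) with a large constant $K$, followed by Proposition B.1. The sample values of these networks lie within $\|\cdot\|_N$-distance $1/100$ of at most $e^{N/2}$ lines $\{g+c\mathbf 1:c\in\mathbb R\}$. The lines depend only on the inputs.

The Gaussian vector $y$ is that close to a given line with probability at most $\mathbb P(\chi^2_{N-1}\le10^{-4}N)\le e^{-N}$. So w.h.p. every minimum-norm interpolant has a layer $\ell$ with $\mathsf v(\tilde A_\ell)\gtrsim N$.

**The spectrum.** Write $s_j=s_j(\tilde A_\ell)$. For some $m\ge1$, the geometric mean $G=(s_1\cdots s_m)^{1/m}$ satisfies $G\gtrsim N^{(m+3)/(2m)}$. By AM–GM,

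$$\mathsf M_m(N)\lesssim m^{1/p}G\le\Big(\sum_{j\le m}s_j^p\Big)^{1/p}\le\|\tilde A_\ell\|_p\le\Phi\lesssim\mathsf M_k(N). \tag{D.1}$$

Since $t\in(t_k,t_{k-1})$, there is $\gamma>0$ such that $\mathsf M_m(N)\ge N^\gamma\mathsf M_k(N)$ for all $m\ne k$. Hence $m=k$, and claim 1 follows.

Because $\Lambda^{Cp}\to1$, the $p$th powers of all terms in (D.1) agree up to a factor $1+o(1)$. Near equality in AM–GM forces

$$s_j^p=(1+o(1))G^p\quad(j\le k),\qquad\sum_{j>k}s_j^p=o(G^p). \tag{D.2}$$

So layer $\ell$ has soft rank $k+o(1)$. The product of the other soft ranks is $\Phi^p/\|\tilde A_\ell\|_p^p=1+o(1)$. This proves claim 2.

**Exact rank.** Let $H=1$, and rescale so that $|a|=1$. Since $1/p\asymp\ln N$, (D.2) gives $s_k=N^{o(1)}G\ge1$. It also shows that $\tau=s_{k+1}$ is smaller than every fixed power of $1/N$. Suppose that $\tau>0$.

Let the rows of $P$ be the top $k$ right singular vectors. Replacing $A_1$ by $A_1P^\top P$ changes each fitted value by at most $\Lambda\tau$. The new function is $\Phi$-Lipschitz in $Px$, and w.h.p. the labels are $N^{-3}$-separated. Hence the points $Px_i$ are $N^{-7}$-separated.

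Apply Lemma C.1 to disjoint bumps around these points. This gives a ridge sum in $Px$, of mass $\nu\le N^C\tau$, that restores interpolation. After appending its neurons, the network has $|a|^2\le1+\nu$, rank $k$, and squared singular values at most $s_j^2+\nu\le(1+\nu)s_j^2$. Its cost $\Phi'$ therefore satisfies

$$\Phi'^p\le(1+\nu)^p(\Phi^p-\tau^p)\le\Phi^p-\tau^p+N^{C'}\tau<\Phi^p,$$

since $\tau^p\ge\sqrt\tau$. This contradicts minimality, so $\tau=0$. ∎

## E Proofs of the Learning Curves

### E.1 Upper Bounds

**Lemma E.1.** *In either setting of Corollary B.3, let $f^*\in\mathcal T$ and $\mathbb P(|x|>\Lambda)\le N^{-2}$. Suppose that $\epsilon\le1$ satisfies $\mathsf V(\Gamma(\epsilon))\le N\epsilon^2$. Let $\Phi=\Lambda^C\epsilon\,\Gamma(\epsilon)$ be the cost bound of Lemma C.2. Then w.h.p. every least-squares solution $\hat f$ over $\mathcal F(\Phi)$ has risk $\lesssim\bar\epsilon^2:=\epsilon^2+d/N$.*

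*Proof.* The hypothesis gives $\epsilon\ge N^{-1/2}$ and $\Gamma(\epsilon)\le N^2$. By Corollary B.3 and (A.2),

$$\ln\mathcal N(u)\lesssim d+N\epsilon^2\max(1,\epsilon^2/u^2).$$

Condition on the inputs, and let $f_0$ be the network of Lemma C.2. By Fact F.1, w.h.p. for all $w=2^j\epsilon\le2N$ with $j\ge0$,

$$\sup\big\{\langle\xi,f-f_0\rangle_N:\ f\in\mathcal F(\Phi),\ \|f-f_0\|_N\le w\big\}\lesssim w\bar\epsilon .$$

Also $\|\hat f-f_0\|_N\le2\|y-f_0\|_N\le N$ w.h.p. Optimality of $\hat f$ gives

$$\|\hat f-f^*\|_N^2\le\|f_0-f^*\|_N^2+2\langle\xi,\hat f-f_0\rangle_N .$$

Together these imply $\|\hat f-f^*\|_N\lesssim\bar\epsilon$. Clipping does not increase this error. To finish, apply Fact F.4 to the functions $(Tf-f^*)1_{|x|\le\Lambda}$, with $u=\Lambda^{C'}\bar\epsilon$. ∎

*Proof of Theorem 3.3(a).* If $\epsilon_*=1$, there is nothing to prove. Otherwise apply Lemma E.1 with $\epsilon=\epsilon_*$, and take $R=D\Phi^{2/D}$. ∎

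*Proof of Theorem 3.4.* Let $\epsilon=N^{-\alpha/(2\alpha+r)}$. Then $N\epsilon^2=n_*$ and $\Gamma(\epsilon)=\mathsf M_r(n_*)$. The depth condition says that $r$ minimizes $\mathsf M_k(n_*)$. So $\mathsf V(\Gamma(\epsilon))\le n_*$ by (A.2). Since also $L\ge c\Lambda$, Lemma E.1 applies. ∎

### E.2 Lower Bounds

From here on $H=1$, $d$ is fixed, and $f=c+\sum_ma_m\sigma(l_m)$, where $l_m(x)=v_m\cdot x+b_m$. The vectors $v_m$ are the rows of $A$. Both lemmas below use the identity

$$\Delta_u\sigma(l_m)(x)=\big(|v_m\cdot u|-|l_m(x)|\big)_+=\int_0^{|v_m\cdot u|}1\{|l_m(x)|\le w\}\,dw . \tag{E.1}$$

In words, the second difference of a neuron is a mixture of indicators of thin slabs.

**Lemma E.2** (an expensive target). *There is $c_0>0$ such that, for every small $\eta$, some $f^*\in\mathcal T$ with $|f^*|\le\eta$ has the following property. Every network with $\mu(|f-f^*|>\eta/4)\le c_0$ has cost*

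$$\Phi\ge c\,\eta\,\Gamma(\eta)\big/\sqrt{\ln(1/\eta)} .$$

*Proof.* Identify $\mathbb R^r$ with the first $r$ coordinates. Let $J=\lfloor c\eta^{-1/\alpha}\rfloor$ and $h=1/J$. Let $z_j$ be the centers of the $J^r$ grid cubes of $[0,1]^r$. Take a smooth $0\le\psi\le1$ that equals $1$ on $|z|\le1/20$ and $0$ on $|z|\ge1/10$. For any signs $\varsigma_j$, the function

$$f^*(x)=\eta\sum_j\varsigma_j\,\psi\big((x_{\le r}-z_j)/h\big)$$

belongs to $\mathcal T$.

Let $\mathcal S$ be the set of indicator vectors cut out of $\{z_j\}$ by slabs of width at most $h$. It has at most $J^C$ elements, each with at most $CJ^{r-1}$ ones. Put $\nu=c_1\eta J^{(r+3)/2}/\sqrt{\ln J}$. By Fact F.2, for small $c_1$ we can fix the signs so that

$$\sup_{w\in h\nu\operatorname{absconv}\mathcal S}\ \sum_j\varsigma_jT_{\eta/2}(w_j)\le Ch\nu\sqrt{J^{r-1}\ln J}<0.4\,\eta J^r . \tag{E.2}$$

Let $f$ be as in the statement, and let $u\in\mathbb R^r$ be a unit vector. Choose $j$ uniformly. Choose an offset $\zeta$ uniformly subject to $|\zeta_{\le r}|\le h/20$ and $\zeta_{>r}\in[0,1]^{d-r}$. Each of the three points $z_j+\zeta$ and $z_j+\zeta\pm hu/4$ has density at most $C\varphi$.

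So, for small $c_0$, there is an offset $\zeta$ such that $|f-f^*|\le\eta/4$ at all three points for at least $90\%$ of the indices $j$. The target equals $\eta\varsigma_j$ at the middle point and $0$ at the other two. Hence $w_j=-\frac12\Delta_{hu/4}f(z_j+\zeta)$ satisfies $\varsigma_jw_j\ge\eta/2$ for these indices. It follows that

$$\sum_j\varsigma_jT_{\eta/2}(w_j)\ge0.4\,\eta J^r .$$

By (E.1) and Cauchy–Schwarz, $w\in h|a||Au|\operatorname{absconv}\mathcal S$. So (E.2) forces $|a||Au|>\nu$. This holds for every unit $u\in\mathbb R^r$. Therefore $|a|s_r(A)\ge\nu$, and $\Phi\ge r^{L/2}\nu$. ∎

**Lemma E.3** (fitted noise is visible on new inputs). *For every $C_1$ there is $C_2$ such that the following holds w.h.p. For all $\Phi\le\Lambda^{C_1}\mathsf M$ and $f\in\mathcal F(\Phi)$,*

$$\|Tf\|\le\Lambda^{-C_2}\varrho(\Phi)\quad\Longrightarrow\quad\langle\xi,T_\Lambda f\rangle_N\le\Lambda^{-C_1}\varrho(\Phi)^2 .$$

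*Proof.* The function $\varrho$ is constant for $\Phi\le N^{-1/2}$. By (A.3), it therefore suffices to treat $O(\Lambda)$ dyadic values of $\Phi$. Fix one, and write $\varrho=\varrho(\Phi)$ and $n=N\varrho^2\lesssim N$.

Let $\kappa=\Lambda^{-C_3}$, with $C_3\ge1$ to be chosen. The exponents hidden in $\lesssim$ below do not depend on $C_3$. Condition on inputs satisfying (R1)–(R3), and suppose that $\|Tf\|\le\delta:=\kappa^{2+d/2}\varrho$.

Normalize $|a|=1$. Let $E$ be the symmetric matrix with the eigenvectors of $A^\top A$ and the eigenvalues

$$h_j=\max\big(1,\ s_j^2/(n\varrho^2)\big)^{-1/3}.$$

Since $\mathsf v(A/\varrho)\le n$, (A.1) gives $h_j\ge\det E\ge1/n$. Let $\mathcal E$ be the image of the unit ball under $\kappa E$. For $u\in\mathcal E$, write

$$T_\Lambda f=T_\Lambda\big(-\tfrac12\Delta_uf\big)+R_u .$$

**The second difference.** The slabs in (E.1) have measure at most $|v_m\cdot u|/|v_m|$. By (R2) and Cauchy–Schwarz, on the sample $\Delta_uf$ lies in $\nu$ times the absolute convex hull of the normalized slab indicators $1_S/\|1_S\|_N$, where

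$$\nu^2\lesssim\kappa^2\sum_m\Big(\frac{|Ev_m|^3}{|v_m|}+\frac{|Ev_m|^2}N\Big).$$

Jensen's inequality gives $|Ev|^3/|v|\le v^\top E^3v$. So the first sum is at most $\sum_jh_j^3s_j^2\le d\,n\varrho^2$. The second is $\sum_jh_j^2s_j^2/N\le d\,n\varrho^2\cdot n/N$. Hence we may take a common value $\nu\lesssim\kappa\varrho\sqrt n$ for all $f$ and $u$. By Facts F.2 and F.3,

$$\mathbb E_\xi\sup_{f,u}\big\langle\xi,T_\Lambda(-\tfrac12\Delta_uf)\big\rangle_N\lesssim\nu/\sqrt N\lesssim\kappa\varrho^2 . \tag{E.3}$$

**The remainder is small for some $u$.** Since $f+\frac12\Delta_uf$ is the average of the two translates $f(\cdot\pm u)$,

$$|R_u(x)|\le2\Lambda\big(|Tf(x+u)|+|Tf(x-u)|\big).$$

For $u$ uniform on $\mathcal E$, it follows that

$$\mathbb E_u\|R_u\|_N^2\lesssim\int(Tf)^2q\,dz,\qquad q(z)=\frac{\#\{i:x_i\in z+\mathcal E\}}{N\operatorname{vol}\mathcal E}.$$

For $z$ in the support of $q$, the density $\varphi$ varies by a bounded factor on $z+\mathcal E$, because $\kappa\le1/\Lambda$. So (R2) gives $q\le C\varphi+q_0$, with $q_0\lesssim\kappa^{-d}\varrho^2$. Likewise, (R3) gives $\int q/\varphi\lesssim1$. Using $q\le C\varphi+\sqrt{q_0q}$ and Cauchy–Schwarz,

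$$\int(Tf)^2q\le C\delta^2+\sqrt{q_0}\,\delta\Big(\int q/\varphi\Big)^{1/2}\lesssim\kappa^2\varrho^2 .$$

Hence each such $f$ has some $u$ with $\|R_u\|_N\lesssim\kappa\varrho$.

**Small remainders correlate little with the noise.** The function $R_u$ is a Lipschitz function of $f$ and $f(\cdot\pm u)$, all of which belong to $\mathcal F(\Phi)$. By Corollary B.3 and (A.2), the class of remainders satisfies

$$\ln\mathcal N(w)\lesssim n(\varrho/w)^{2d/(d+3)}\qquad(CN^{-2}\le w\le\varrho).$$

For the remainders of norm $\lesssim\kappa\varrho$, Fact F.1 then gives

$$\mathbb E_\xi\sup\langle\xi,R_u\rangle_N\lesssim\kappa^{3/(d+3)}\varrho^2 . \tag{E.4}$$

Both suprema are nonnegative. By Markov's inequality, (E.3) and (E.4) hold w.h.p. without the expectations, for all dyadic $\Phi$ at once, at the price of a factor $\Lambda^2$. Taking $C_3$ large completes the proof. ∎

By (R1), clipping at $\Lambda$ cannot decrease the gain. Expanding the square therefore gives

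$$\mathrm{Gain}(f)\le2\langle\xi,T_\Lambda f\rangle_N+\|f^*\|_N^2 . \tag{E.5}$$

*Proof of Theorem 3.3(b).* Take the target of Lemma E.2 with $\eta=\Lambda^{-C_4}\epsilon_*$. The exponents hidden below do not depend on $C_4$. Suppose that an efficient network $\hat f$, of cost $\Phi$, has risk at most $c_0\eta^2/16$.

The events $|\hat f-f^*|>\eta/4$ and $|T\hat f-f^*|>\eta/4$ coincide. So Markov's inequality and Lemma E.2 give

$$\Phi\gtrsim\eta\,\Gamma(\eta)\ge\epsilon_*\Gamma(\epsilon_*),$$

where the second step uses $\alpha\le(r+3)/2$. By (A.3) and the equation defining $\epsilon_*$, we obtain $\varrho(\Phi)\gtrsim\epsilon_*\ge N^{-\alpha/(2\alpha+r)}$.

An efficient network costs no more than any interpolant. So $\Phi\lesssim\mathsf M$, by Lemma C.3. It also maximizes the gain over $\mathcal F(\Phi)$. Lemma C.4, applied at $\min(\Phi,\mathsf M)$, gives $\mathrm{Gain}(\hat f)\gtrsim\varrho(\Phi)^2$.

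By (E.5), there is thus a constant $C_1$ such that, for all large $C_4$,

$$\Phi\le\Lambda^{C_1}\mathsf M,\qquad\langle\xi,T_\Lambda\hat f\rangle_N>\Lambda^{-C_1}\varrho(\Phi)^2 .$$

But $\|T\hat f\|\le2\eta\le\Lambda^{-C_2}\varrho(\Phi)$ once $C_4$ is large. This contradicts Lemma E.3. ∎

*Proof of Proposition 3.6.* Take the target of Lemma E.2 with $\eta=\Lambda^{-C_4}$. Suppose that a minimizer $\hat\theta$ has risk at most $c_0\eta^2/16$. Then its cost is at least $1/N$. Some interpolant has cost at most $N^3$. Its squared weight norm is therefore at most $N^{8/D}\|\hat\theta\|^2\le C\|\hat\theta\|^2$.

Comparing $\hat\theta$ with the zero network and with this interpolant gives

$$\lambda\|\hat\theta\|^2\le\mathrm{Gain}(\hat f),\qquad\|y\|_N^2-\mathrm{Gain}(\hat f)\le C\lambda\|\hat\theta\|^2 .$$

Since $\|y\|_N^2\ge1/2$ w.h.p., the gain is at least a positive constant.

On the other hand, $\hat f$ is efficient, so it lies in $\mathcal F(\Lambda^{C_0}\mathsf M)$ for some constant $C_0$. At this budget, $1\le\varrho^2\le\Lambda^{C_0}$. Apply Lemma E.3 with $C_1=C_0+1$. For large $C_4$, (E.5) bounds the gain by $2/\Lambda+\eta^2$, a contradiction. ∎

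### E.3 Noiseless Interpolation

*Proof of Theorem 3.5.* (a) Let $\epsilon=N^{-\alpha/r}$. Approximate $f^*$ by Lemma C.2, and interpolate the residuals by Lemma C.3 with the same $P$. The masses add, so $\hat f$ has cost $\Phi\lesssim\epsilon\,\mathsf M_r(N)=\epsilon\,\mathsf M$.

From (3.1), $\mathsf V(\mathsf M/w)\le\max(1,N/\sqrt w)$ for $w\ge1$. So Corollary B.3 gives $\ln\mathcal N(u)\le N/\Lambda^3$ for some $u\lesssim\epsilon$. Apply Fact F.4 to the functions

$$T\Big(\frac{f-f^*}{\Lambda u}\Big)1_{|x|\le\Lambda}.$$

W.h.p. those that vanish on the sample have norm $O(1/\Lambda)$. Hence $\mu(|\hat f-f^*|>\Lambda u)=o(1)$.

(b) Here $\mathsf M\le N^{-\gamma'}\mathsf M_r(N)$ for some $\gamma'>0$. Take the target of Lemma E.2 with $\eta=N^{-\alpha/r+2\gamma}$. By Lemma C.3, $\hat f$ has cost $\lesssim\eta\,\mathsf M$. For small $\gamma$, this is smaller by a power of $N$ than

$$\eta\,\Gamma(\eta)=\eta\,\mathsf M_r(N)\,N^{-\gamma(r+3)/\alpha}.$$

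Lemma E.2 therefore gives $\mu(|\hat f-f^*|>\eta/4)>c_0$. ∎

## F Known Results

In Facts F.1 and F.2, $\xi$ has independent standard Gaussian or Rademacher entries.

**Fact F.1** (Dudley's bound and Gaussian concentration [22]). If $\mathcal G\subset\mathbb R^N$ satisfies $\|g\|_N\le w$ for all $g\in\mathcal G$, then for $0<u_0\le w$,

$$\mathbb E\sup_{g\in\mathcal G}\langle\xi,g\rangle_N\le C\Big(u_0+N^{-1/2}\int_{u_0}^w\sqrt{\ln\mathcal N(u)}\,du\Big).$$

For Gaussian $\xi$, the supremum exceeds its mean by $w\sqrt{2\ln(1/\delta)/N}$ with probability at most $\delta$.

**Fact F.2** (contraction and the finite class bound [22]). For a finite set $\mathcal S$ of vectors and any $c>0$,

$$\mathbb E\sup_{w\in\operatorname{absconv}\mathcal S}\ \sum_i\xi_iT_c(w_i)\le\max_{w\in\mathcal S}|w|\,\sqrt{2\ln(2|\mathcal S|)} .$$

**Fact F.3** (VC bounds [23]). In fixed dimension, sets defined by one quadratic inequality cut out at most $(2N)^C$ subsets of any $N$ points. For an i.i.d. sample from $\mu$, with probability at least $1-1/N$, every such set $S$ contains at most $C(N\mu(S)+\ln N)$ sample points.

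**Fact F.4** ([21], Theorem 11.2). For a class of functions bounded by $B$,

$$\mathbb P\big(\exists g:\ \|g\|>2\|g\|_N+u\big)\le3\,\mathbb E\,\mathcal N\big(\sqrt2\,u/24\big)\,e^{-Nu^2/(288B^2)},$$

where the covering number is computed on $2N$ independent points.

**Fact F.5** (Rademacher bound [22]). For a loss class with values in $[0,1]$, with probability at least $1-\delta$, every generalization gap is at most twice the Rademacher complexity plus $C\sqrt{\ln(2/\delta)/N}$.
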